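# A Short Hybrid Proof for Streaming Loop-Closure Selection under Memory Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Vafaee and Khan analyzed a one-pass swap rule that stores $k$ loop-closures of a growing pose graph. For a threshold parameter $c>0$, the rule attains a fraction $c/(c+1)^2$ of the best size-$k$ improvement over a fixed baseline. Their theorem assumes that the objective is monotone and submodular at each arrival, that values do not fall over time, and that marginal gains do not rise. We give a simpler proof with the same hypotheses and the same constant. It follows one set, made of the closures now stored and the optimal closures yet to arrive, and measures it by the final objective. The theorem then follows from one telescoping sum, without the set of all accepted closures or the drift estimate used in the original proof. We also determine when the log-determinant objective on an odometry path meets the hypotheses, and show that positive edge weights alone do not suffice for the guarantee.**

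## I. Introduction

A robot running graph-based simultaneous localization and mapping (SLAM) collects two kinds of measurements. Odometry links successive poses, and loop-closures link poses at which a place is seen again. When memory is limited, only some closures can be kept. The log-determinant of the reduced weighted Laplacian is an established score for making this choice [2], [3].

Vafaee and Khan [1] posed the streaming version of the problem, in which closures arrive one at a time and the score changes as the trajectory lengthens. They adapted the preemptive rule of Buchbinder, Feldman, and Schwartz [4] and extended its factor $c/(c+1)^2$, which equals $1/4$ at $c=1$, to this changing objective.

For a static monotone submodular objective, the factor $1/4$ was also obtained with other exchange rules by Chakrabarti and Kale [5] and by Chekuri, Gupta, and Quanrud [6]. Chan et al. [7] reach at least $0.2959$ with a rule that remembers previously accepted elements. The analysis in [4] was offered as an easier route to $1/4$, and it is the simplest earlier one we know.

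The proofs in [1], [4], [6], and [7] all pass through the set of elements ever accepted. In [1] and [4], one argument compares the output with that set, and a second compares that set with the optimum. With a changing objective, [1] must also compare how fast the values of the stored set and the accepted set drift.

We remove the intermediate set by turning the optimum into the output one arrival at a time. The ingredients have precedents. Interpolating between an optimum and an algorithm's decisions is the method of the double-greedy analysis of Buchbinder, Feldman, Naor, and Schwartz [8]. Paying for an evicted element with the gain of its swap appears in [6, Lemma 6]. The averaging bound for the best swap is essentially [4, Lemma 4.1], and we reprove it in one display. Our contribution is the resulting direct proof for this rule, which we have not found in the literature.

**Contributions:**

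- We prove [1, Theorem 1] for every $k\ge1$, every $c>0$, and every arrival order. We use only its hypotheses of monotonicity, submodularity, base growth, and marginal decay, and none of its lemmas.
- For the log-determinant on an odometry path, we show that these hypotheses hold exactly when the odometry weights added between successive arrivals have product at least one. Without this condition the guarantee can fail.

The table illustrates the idea for $k=2$ on a run whose optimum is $\{e_2,e_4\}$. The *hybrid* consists of the stored closures and the optimal closures still to come. It initially contains the optimum and ends as the output. It loses an edge only at a swap or when an optimal edge is rejected.

| Arrival | Decision | Stored set | Hybrid |
|---|---|---|---|
| 2 | memory fills | $e_1,e_2$ | $e_1,e_2,e_4$ |
| 3 | $e_3$ replaces $e_1$ | $e_2,e_3$ | $e_2,e_3,e_4$ |
| 4 | reject optimal $e_4$ | $e_2,e_3$ | $e_2,e_3$ |
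| 5 | reject $e_5$ | $e_2,e_3$ | $e_2,e_3$ |

## II. Preliminaries and Problem Definition

### A. Notation

Distinct closures $e_1,\dots,e_T$ arrive in this order, and $\mathsf E^c_t=\{e_1,\dots,e_t\}$. The objective at arrival $t$ is a real function $f_t$ on subsets of $\mathsf E^c_t$. For $e\notin\mathsf S$, write
$$\Delta_t(e\mid\mathsf S)=f_t(\mathsf S\cup\{e\})-f_t(\mathsf S).$$
The function $f_t$ is *monotone* if these marginals are nonnegative. It is *submodular* if they do not increase when $\mathsf S$ is enlarged.

### B. Pose Graph and Log-Determinant Objective

At arrival $t$ the poses are $v_0,\dots,v_{n_t}$, where $n_t$ is nondecreasing. Odometry joins $v_{i-1}$ to $v_i$ with a fixed weight $\omega_i>0$. Each closure $e$ has a fixed weight $w(e)>0$ and joins two poses present when it arrives.

Anchor $v_0$. Let $\mathbf L^o_t\succ\mathbf 0$ be the reduced weighted Laplacian of the odometry path, and let $\mathbf q_e$ be the reduced incidence vector of $e$, padded with zeros to dimension $n_t$. The objective of [1] is
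$$f_t(\mathsf S)=\log\det\mathbf L_t(\mathsf S),\qquad \mathbf L_t(\mathsf S)=\mathbf L^o_t+\sum_{e\in\mathsf S}w(e)\,\mathbf q_e\mathbf q_e^\top. \tag{1}$$

### C. Problem Statement

A policy holds a set $\mathsf S_t\subseteq\mathsf S_{t-1}\cup\{e_t\}$ of at most $k\ge1$ closures, so a discarded closure never returns. Its output $\mathsf S_T$ is compared with a set $\mathsf{OPT}$ that maximizes $f_T$ among subsets of $\mathsf E^c_T$ of size at most $k$. Values are measured from the odometry-only score at the first arrival:
$$b=f_1(\varnothing),\qquad h_t(\mathsf S)=f_t(\mathsf S)-b.$$
The functions $h_t$ and $f_t$ have the same marginals.

## III. The One-Pass Preemptive Algorithm and Its Guarantee

The policy below is that of [1], which adapts [4]. Ties may be broken arbitrarily.

**Algorithm 1** (budget $k$, threshold $c>0$). Start with $\mathsf S_0=\varnothing$. At arrival $t$:

1. If $t\le k$, set $\mathsf S_t=\mathsf S_{t-1}\cup\{e_t\}$.
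2. If $t>k$, let $\mathsf S^*$ maximize $f_t$ among the $k$ sets $(\mathsf S_{t-1}\setminus\{x\})\cup\{e_t\}$ with $x\in\mathsf S_{t-1}$. If
$$h_t(\mathsf S^*)-h_t(\mathsf S_{t-1})\ \ge\ \frac ck\,h_t(\mathsf S_{t-1}), \tag{2}$$
*swap* by setting $\mathsf S_t=\mathsf S^*$. Otherwise *reject* by setting $\mathsf S_t=\mathsf S_{t-1}$.

The following are the properties of the objective that [1, Theorem 1] lists among its hypotheses.

**Assumption 1.** Each $f_t$ is monotone and submodular. In addition, for $2\le t\le T$ and every $\mathsf S\subseteq\mathsf E^c_{t-1}$ with $|\mathsf S|\le k$:

- *Base growth:* $f_t(\mathsf S)\ge f_{t-1}(\mathsf S)$.
- *Marginal decay:* $\Delta_t(e\mid\mathsf S)\le\Delta_{t-1}(e\mid\mathsf S)$ for all $e\in\mathsf E^c_{t-1}\setminus\mathsf S$.

**Theorem 1 (Approximation guarantee [1]).** *Let $f_1,\dots,f_T$ satisfy Assumption 1. For every $c>0$, the output of Algorithm 1 satisfies*
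$$h_T(\mathsf S_T)\ \ge\ \frac{c}{(c+1)^2}\,h_T(\mathsf{OPT}).$$
*Equivalently, $f_T(\mathsf S_T)\ge\alpha f_T(\mathsf{OPT})+(1-\alpha)b$ with $\alpha=c/(c+1)^2$. For $c=1$ this reads $f_T(\mathsf S_T)\ge\frac14f_T(\mathsf{OPT})+\frac34b$.*

Appendix B contains the proof, which does not use the form (1). It explains the constant as a sum of three terms:
$$\frac{(c+1)^2}{c}=\underbrace{1}_{\text{output}}+\underbrace{1/c}_{\text{evicted edges}}+\underbrace{(c+1)}_{\text{rejected optimal edges}}.$$

For the objective (1), Lemma 1 in Appendix A shows that Assumption 1 is equivalent to
$$\prod_{n_{t-1}<i\le n_t}\omega_i\ \ge\ 1\qquad\text{for } 2\le t\le T. \tag{3}$$
In particular, the guarantee holds whenever all odometry weights are at least one.

## IV. Discussion

### A. Comparison with the Earlier Proofs

The proof in [1] uses the accepted set $\mathsf A_t=\bigcup_{j\le t}\mathsf S_j$ and has four stages:

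1. It bounds the gain of the best swap by averaging.
2. It shows inductively that the potential $h_t(\mathsf S_t)-\frac{c}{c+1}h_t(\mathsf A_t)$ is nonnegative, using a convex combination of two bounds on each swap.
3. Within that induction, it compares the drift of $h_t$ on the stored and accepted sets through a matrix inequality.
4. It bounds the marginals of rejected optimal edges against $\mathsf A_T$ and combines this with the potential bound.

The static proof in [4] has the same plan without the third stage.

We keep the averaging step and replace the other three by one bound on the loss of the hybrid at each arrival. No drift term arises, because every hybrid is measured by the same function $h_T$. The only marginal carried across time is that of the discarded edge against the $k$ stored edges.

### B. Base Growth Cannot Be Dropped

Base growth is a hypothesis of [1, Theorem 1], but [1, Lemma 1] also asserts it for arbitrary positive weights. That assertion needs condition (3), as the next example shows.

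At the first arrival, take the path $v_0v_1v_2$ and the closure $e_1=\{v_0,v_2\}$, all with unit weights. Then $b=0$. Next add the odometry edge $\{v_2,v_3\}$ and the closure $e_2=\{v_1,v_3\}$, both with weight $\varepsilon=1/10$, and stop at $T=2$. We have
$$\det\mathbf L_2(\{e_1,e_2\})=\det\begin{bmatrix}2+\varepsilon&-1&-\varepsilon\\-1&2+\varepsilon&-\varepsilon\\-\varepsilon&-\varepsilon&2\varepsilon\end{bmatrix}=2\varepsilon(3+\varepsilon)<1.$$
By monotonicity, $h_2$ is negative on every set. Since $0<\alpha<1$, it follows that
$$h_2(\mathsf S_2)\le h_2(\mathsf{OPT})<\alpha\,h_2(\mathsf{OPT}).$$
Thus the conclusion of Theorem 1 fails for every $k$ and $c$, although the other parts of Assumption 1 hold by Lemma 1.

## V. Conclusion and Future Directions

Under Assumption 1, the guarantee of [1] follows by adding up the losses of a set that moves from the optimum to the output. Swaps pay for their own evictions, and at most $k$ rejections cost anything. We do not claim that $c/(c+1)^2$ is tight for Algorithm 1. Finding the exact ratio, in general or for the objective (1), is a natural next step.

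## Appendix

### A. Properties of the Instantaneous Objective

This subsection is needed only to apply Theorem 1 to the objective (1).

**Lemma 1.** *The functions (1) are monotone and submodular. For $t\ge2$ and $\mathsf S\subseteq\mathsf E^c_{t-1}$,*
$$f_t(\mathsf S)=f_{t-1}(\mathsf S)+\sum_{n_{t-1}<i\le n_t}\log\omega_i.$$
*Hence marginal decay holds with equality, and base growth is equivalent to (3).*

*Proof.* The rank-one determinant identity gives
$$\Delta_t(e\mid\mathsf S)=\log\big(1+w(e)\,\mathbf q_e^\top\mathbf L_t(\mathsf S)^{-1}\mathbf q_e\big)\ge0.$$
Enlarging $\mathsf S$ increases $\mathbf L_t(\mathsf S)$ in the semidefinite order and so decreases its inverse. This proves monotonicity and submodularity, which are standard for log-determinants [9].

No closure in $\mathsf E^c_{t-1}$ touches a new pose, so the new poses can be attached one at a time as leaves. Attaching a leaf with weight $\omega$ changes a reduced Laplacian $\mathbf L$ into
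$$\begin{bmatrix}\mathbf L+\omega\mathbf u\mathbf u^\top&-\omega\mathbf u\\-\omega\mathbf u^\top&\omega\end{bmatrix},$$
where $\mathbf u$ is the coordinate vector of the leaf's neighbor (zero for the anchor). The Schur complement of the entry $\omega$ is $\mathbf L$, so the determinant is multiplied by $\omega$. ∎

### B. Proof of Theorem 1

If $T\le k$, every closure is kept and $h_T(\mathsf S_T)\geq h_T(\mathsf{OPT})\ge0$ by monotonicity and base growth. So let $T>k$, and write $a_t=h_t(\mathsf S_t)$.

Base growth gives $h_t(\varnothing)\ge h_1(\varnothing)=0$, so $h_t\ge0$ by monotonicity. Base growth and the test (2) then give
$$0\le a_{t-1}\le h_t(\mathsf S_{t-1})\le a_t\qquad(t>k). \tag{4}$$

Define the hybrid
$$\mathsf B_t=\mathsf S_t\cup\big(\mathsf{OPT}\cap\{e_{t+1},\dots,e_T\}\big),$$
so that $\mathsf B_k\supseteq\mathsf{OPT}$ and $\mathsf B_T=\mathsf S_T$. We bound its loss $\ell_t=h_T(\mathsf B_{t-1})-h_T(\mathsf B_t)$ at each arrival $t>k$.

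Let $\mathsf P=\mathsf S_{t-1}\cup\{e_t\}$, and let $d$ be the discarded edge, that is, the single edge of $\mathsf P\setminus\mathsf S_t$. Then $d\notin\mathsf B_t$, $\mathsf B_{t-1}\subseteq\mathsf B_t\cup\{d\}$, and $\mathsf S_t\subseteq\mathsf B_t$. Monotonicity, submodularity, and marginal decay give, in turn,
$$\ell_t\le\Delta_T(d\mid\mathsf B_t)\le\Delta_T(d\mid\mathsf S_t)\le\Delta_t(d\mid\mathsf S_t)=h_t(\mathsf P)-a_t. \tag{5}$$

Write $\mathsf S_{t-1}=\{x_1,\dots,x_k\}$. The set $\mathsf S^*$ is the best of the sets $\mathsf P\setminus\{x_i\}$, so submodularity gives
$$h_t(\mathsf P)-h_t(\mathsf S^*)\le\frac1k\sum_{i=1}^k\Delta_t\big(x_i\mid\{x_1,\dots,x_{i-1}\}\big)=\frac{h_t(\mathsf S_{t-1})-h_t(\varnothing)}{k}\le\frac{h_t(\mathsf S_{t-1})}{k}. \tag{6}$$

- *At a swap,* $a_t=h_t(\mathsf S^*)$. By (5), (6), (2), and (4),
$$\ell_t\le\frac{h_t(\mathsf S_{t-1})}{k}\le\frac{a_t-h_t(\mathsf S_{t-1})}{c}\le\frac{a_t-a_{t-1}}{c}.$$
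- *At a rejection,* $\ell_t=0$ unless $e_t\in\mathsf{OPT}$, since otherwise $\mathsf B_t=\mathsf B_{t-1}$. Here $a_t=h_t(\mathsf S_{t-1})$, so (5), (6), the failure of (2), and (4) give
$$\ell_t\le h_t(\mathsf S^*)-a_t+\frac{a_t}{k}\le\frac{c+1}{k}\,a_t\le\frac{c+1}{k}\,a_T.$$

By (4), the swaps lose at most $a_T/c$ in total. At most $k$ rejected edges belong to $\mathsf{OPT}$, so the rejections lose at most $(c+1)a_T$. Therefore
$$h_T(\mathsf{OPT})\le h_T(\mathsf B_k)=a_T+\sum_{t=k+1}^T\ell_t\le\Big(1+\frac1c+c+1\Big)a_T=\frac{(c+1)^2}{c}\,h_T(\mathsf S_T).\qquad∎$$
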